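# The Worst-Case Constraint Violation of the Moreau-Yosida Path for Hypersurface Multipliers and $W^{2,\infty}$ State Bounds in Poisson Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moreau-Yosida path for distributed control of the Poisson equation on smooth bounded domains in two and three dimensions, with a positive upper state bound in $W^{2,\infty}$. If the regularized multipliers satisfy the growth condition of a hypersurface measure uniformly in the penalty parameter $\gamma$, the maximal constraint violation is known to be $O(\gamma^{-2/3})$. We impose this condition on the limiting multiplier only. The control error is then still $O(\gamma^{-1/3})$, and this is sharp. The worst-case order of the violation, however, drops to $7/12$ in two dimensions and to $8/15$ in three. The second order is attained exactly, and the first up to a logarithm along a sequence of parameters. Corresponding results hold for every growth exponent $\delta\in(d-2,d-1]$. The loss is caused by touching points which carry no multiplier. It also occurs for smooth data: on a three-dimensional ball, a problem with constant bound and with a uniform measure on a sphere as its multiplier has the exact order $3/5$.

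**Key words.** Moreau-Yosida regularization, pointwise state constraints, constraint violation, weakly active points, lower bounds

**AMS subject classifications.** 49M30, 49J20, 35J86

## 1. Introduction

Moreau-Yosida path-following [7] replaces a state constraint by a quadratic penalty with parameter $\gamma$. Estimates of the resulting error are needed to couple $\gamma$ with a discretization; see [6]. Hintermüller, Schiela and Wollner [8] proved that the maximal constraint violation is $O(\gamma^{-s})$ with $s=1/2-\varepsilon$ for $d=2$ and $s=1/4-\varepsilon$ for $d=3$, and that the control error has at least half this order. They obtained the better order $s=2/3$ for line measures in the plane and for surface measures in space. They also conjectured that the rate of the path is largely governed by the structure of the multiplier [8, Section 3.2].

The order $2/3$ rests on [8, Assumption 2.12], a growth condition which all *regularized* multipliers have to satisfy uniformly in $\gamma$. This condition passes to the multiplier of the original problem [8, Proposition 2.14]. Whether the converse holds is not decided there.

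We answer two questions. First, which orders follow from a growth condition on the limiting multiplier alone? Second, can they be improved? The estimate for the control turns out to survive unchanged. The estimate for the violation does not, and we find the exponent that replaces it. We know of no earlier determination of these orders.

Our upper bounds use three ideas from earlier work. The conversion of an $L^1$-bound into an $L^\infty$-bound is that of [8]. The one-sided bound on the Laplacian and the bound on the potential at a contact point come from the regularity theory of the plate obstacle problem [2, 4, 5]; see [3] for state constraints. For $d=3$ we use a variant of the weighted positivity of $\Delta^2$ discovered by Mayboroda and Maz'ya [9].

We consider the model problem

$$
\text{minimize } J(y,u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{subject to}\quad -\Delta y=u,\quad y|_{\partial\Omega}=0,\quad y\le\psi, \tag{1.1}
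$$

and its regularization

$$
\text{minimize } J(y,u)+\tfrac\gamma2\|(y-\psi)^+\|_{L^2}^2\quad\text{subject to}\quad -\Delta y=u,\quad y|_{\partial\Omega}=0. \tag{1.2}
$$

Throughout, $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $d\in\{2,3\}$, $\alpha>0$, $y_d\in L^2(\Omega)$, and $\psi\in W^{2,\infty}(\Omega)$ is positive on $\overline\Omega$. The solutions are denoted by $(y_*,u_*)$ and $(y_\gamma,u_\gamma)$. As in [8], we write $y_\gamma^+=(y_\gamma-\psi)^+$ and regard $m_\gamma=\gamma y_\gamma^+$ as a measure.

Let $Y=H^2(\Omega)\cap H^1_0(\Omega)$ and $a(v,z)=\int_\Omega(\alpha\Delta v\Delta z+vz)\,dx$. The norm $\|\cdot\|_a$ is equivalent to the $H^2$-norm, and $Y\hookrightarrow C^{1/2}(\overline\Omega)$. We call $w=\psi-y_*$ the *gap*. The state $y_*$ is characterized by the existence of a measure $m_*\ge0$ with

$$
a(y_*,v)+\int v\,dm_*=(y_d,v)_{L^2}\quad\forall v\in Y,\qquad w\ge0,\qquad w=0\text{ on }\operatorname{supp}m_*. \tag{1.3}
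$$

The state $y_\gamma$ satisfies the same equation with $m_\gamma$ in place of $m_*$. Hence $e=e_\gamma=y_\gamma-y_*$ is the unique solution of

$$
a(e,v)=\int v\,dm_*-\int v\,dm_\gamma\quad\forall v\in Y,\qquad m_\gamma=\gamma(e-w)^+ . \tag{1.4}
$$

In particular, $e\ge y_\gamma^+\ge0$ on $\operatorname{supp}m_\gamma$. Our only structural hypothesis is

$$
m_*(B_r(x))\le Kr^\delta\quad\text{for all }x\text{ and }r>0,\qquad\text{where } d-2<\delta\le d. \tag{1.5}
$$

We put

$$
\ell=\gamma^{-\frac1{2+d-\delta}},\qquad
s_*=\begin{cases}\dfrac12+\dfrac{\delta}{2(1+\delta)(4-\delta)}, & d=2,\\[2mm] \dfrac25+\dfrac{2}{5(5-\delta)}, & d=3.\end{cases} \tag{1.6}
$$

Section 2 shows that (1.5) implies $\|u_*-u_\gamma\|_{L^2}=O(\ell)$ and $\|y_\gamma^+\|_\infty=O(\gamma^{-s_*})$. Section 3 shows that neither exponent can be improved in this class of data if $\delta\le d-1$. For hypersurface measures, $\delta=d-1$, the orders are as follows.

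| growth condition imposed on | control error | violation, $d=2$ | violation, $d=3$ |
|---|---|---|---|
| all $m_\gamma$, uniformly [8] | $1/3$ | $2/3$ | $2/3$ |
| $m_*$ only | $1/3$ | $7/12$ | $8/15$ |

The letters $c$ and $C$ denote positive constants independent of $\gamma$, and $\asymp$ denotes two-sided bounds with such constants. All estimates are meant for sufficiently large $\gamma$.

## 2. Analysis of the path under a condition on the limiting multiplier

We first show that a violation of height $\tau$ spreads over a ball of radius about $\sqrt\tau$. A covering argument then bounds the violation on average with respect to $m_*$, which suffices for the control error. Finally, we estimate how much mass $m_\gamma$ can concentrate near a single point.

In this section the constants depend only on $\Omega$, $\alpha$, $\delta$, $K$ and on upper bounds for $\|y_d\|_{L^2}$, $\|\psi\|_{W^{2,\infty}}$ and $1/\min\psi$. We write $M=\|y_\gamma^+\|_\infty$.

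### 2.1. A priori bounds

**Lemma 2.1.** *The measures $m_*$ and $m_\gamma$ are supported in a fixed compact set $\Omega_0\subset\Omega$, and $m_\gamma(\Omega)\le C$. There is $c_0>0$ such that*

$$
B_r(x)\subset\Omega\quad\text{and}\quad\int_{B_r(x)}y_\gamma^+\ge\tfrac12|B_r|\,y_\gamma^+(x)\qquad\text{whenever }0<r\le c_0\sqrt{y_\gamma^+(x)}. \tag{2.1}
$$

*If $d=3$ and $y_\gamma^+(x_0)=M>0$, then*

$$
\int\frac{dm_\gamma(x)}{|x-x_0|}\le C. \tag{2.2}
$$

*Proof.* Comparison with the feasible pair $(0,0)$ bounds $y_*$ and $y_\gamma$ in $Y$, and hence in $C^{1/2}(\overline\Omega)$. They vanish on $\partial\Omega$ and $\min\psi>0$, which gives $\Omega_0$. Testing the equation for $y_\gamma$ with $y_\gamma$ gives $(\min\psi)\,m_\gamma(\Omega)\le C$, as in [8, Lemma 2.1].

Let $G$ be the Dirichlet Green operator of $-\Delta$. We have $\alpha u_\gamma=G(y_d-y_\gamma-m_\gamma)$, and $G$ maps $L^2$ to $C(\overline\Omega)$. Therefore

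$$
\Delta(y_\gamma-\psi)\ge\alpha^{-1}Gm_\gamma-C_1\ge-C_1 .
$$

So the mean of $y_\gamma-\psi$ over $B_r(x)\subset\Omega$ is at least $(y_\gamma-\psi)(x)-C_1r^2$. Since $M\le C$, this proves (2.1) for small $c_0$.

If $Gm_\gamma(x_0)>\alpha C_1$, then $y_\gamma-\psi$ is strictly subharmonic near its maximum point $x_0$, which is impossible. For $d=3$, the Green function with pole $x_0\in\Omega_0$ is at least $(4\pi|x-x_0|)^{-1}-C$. Together with the mass bound this gives (2.2). ∎

We put $r_0=c_0\sqrt M$, and we fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ in a neighborhood of $\Omega_0$.

**Remark 2.2.** Suppose that $m_\gamma(B_r(x))\le Kr^\delta$ uniformly in $\gamma$, as in [8, Assumption 2.12]. Then (2.1) gives $\gamma r_0^{2+d}\le Cr_0^\delta$, that is, $M\le C\ell^2$. Thus the order of [8, Theorem 2.13] with $\beta=2$ remains valid for our class of data. This order, $2/(2+d-\delta)$, is strictly larger than $s_*$.

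### 2.2. The length of the primal-dual path

Following [8], we measure the remaining length of the path by the distance to its endpoint.

**Lemma 2.3.** *Assume (1.5) and put $p=(2+d-\delta)/2$. Let $\omega$ be positive and continuous, with $\omega(x)\le5\omega(x')$ whenever $|x-x'|\le4r_0$. Then*

$$
\int y_\gamma^+\omega\,dm_*\le C\ell^2\Big(\int\omega\,dm_\gamma\Big)^{1/p}\Big(\int\omega\,dm_*\Big)^{1-1/p}.
$$

*Proof.* To each $x$ with $y_\gamma^+(x)>0$ assign the ball with center $x$ and radius $r(x)=c_0\sqrt{y_\gamma^+(x)}$. Vitali's lemma selects countably many disjoint balls $B_j=B_{r_j}(x_j)$ such that the ball of each $x$ meets some $B_j$ with $r(x)\le2r_j$. Then $x\in B_{3r_j}(x_j)$ and $y_\gamma^+(x)\le Cr_j^2$. By (1.5), the identity $2p+\delta=2+d$, and (2.1),

$$
\int(y_\gamma^+)^p\omega\,dm_*\le C\sum_jr_j^{2+d}\inf_{B_j}\omega\le C\sum_j\int_{B_j}y_\gamma^+\omega\,dx\le\frac C\gamma\int\omega\,dm_\gamma .
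$$

Hölder's inequality and $\gamma^{-1/p}=\ell^2$ finish the proof. ∎

**Theorem 2.4.** *If (1.5) holds, then*

$$
\|e\|_a^2+\gamma\|y_\gamma^+\|_{L^2}^2+\int w\,dm_\gamma+\int|e|\,dm_*\le C\ell^2. \tag{2.3}
$$

*In particular, $\|u_*-u_\gamma\|_{L^2}\le C\gamma^{-1/(2+d-\delta)}$.*

*Proof.* Test (1.4) with $e$. On $\operatorname{supp}m_\gamma$ we have $e=y_\gamma^++w$, and on $\operatorname{supp}m_*$ we have $e=2y_\gamma^+-|e|$. So the left side of (2.3) equals $2\int y_\gamma^+dm_*$. Apply Lemma 2.3 with $\omega=1$. ∎

### 2.3. A weighted inequality

Mayboroda and Maz'ya [9] proved weighted positivity of $\Delta^2$ in $\mathbb R^3$ for functions vanishing near the pole of the weight. We need a version which allows a nonzero value at the pole. The proof uses logarithmic coordinates, as theirs does.

**Lemma 2.5.** *If $v\in H^2(\mathbb R^3)$ has compact support and $\rho>0$, then*

$$
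\int\Delta v\;\Delta\Big(\frac v{\rho+|x|}\Big)dx\ge-\frac{4\pi}{\rho^2}\,v(0)^2 .
$$

*Proof.* Write $r=|x|$ and $f=v/(\rho+r)$. The functions $r$ and $1/(\rho+r)$ belong to the algebra $H^2_{\rm loc}(\mathbb R^3)$. Hence $f\in H^2$, and the integral equals $\rho\|\Delta f\|_{L^2}^2+I$ with $I=\int\Delta(rf)\Delta f$. We show that $I\ge-4\pi f(0)^2$. By density we may take $f\in C_c^\infty(\mathbb R^3)$.

We have $\Delta(rf)=r\Delta f+2f_r+2f/r$. Integration by parts gives

$$
2\int f_r\Delta f=2\int\frac{f_r^2}r,\qquad 2\int\frac{f\Delta f}r=-4\pi f(0)^2-2\int\frac{|\nabla f|^2}r .
$$

Put $t=\log r$, and let $\nabla_S$, $\Delta_S$ be the operators on the unit sphere. Then

$$
I+4\pi f(0)^2=\iint_{\mathbb R\times S^2}\Big[(f_{tt}+f_t+\Delta_Sf)^2-2|\nabla_Sf|^2\Big].
$$

All derivatives of $f$ in these variables decay exponentially as $t\to-\infty$. Hence $\iint f_t\Delta_Sf=0$ and $\iint f_{tt}\Delta_Sf=\iint|\nabla_Sf_t|^2\ge0$. The right side is therefore at least $\iint[(\Delta_Sf)^2-2|\nabla_Sf|^2]$. This is nonnegative, because the first positive eigenvalue of $-\Delta_S$ is $2$. ∎

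### 2.4. A worst case estimate for the constraint violation

**Theorem 2.6.** *If (1.5) holds, then $\|y_\gamma^+\|_\infty\le C\gamma^{-s_*}$, with $s_*$ given by (1.6).*

*Proof.* We may assume $M>0$. Let $y_\gamma^+(x_0)=M$.

*The case $d=2$.* Put $R=\ell^{1/(1+\delta)}$. Test (1.4) with a cutoff function which equals one on $B_R(x_0)$, is supported in $B_{2R}(x_0)$, and has norm at most $C/R$. By (1.5) and (2.3),

$$
m_\gamma(B_R(x_0))\le C(R^\delta+\ell/R)\le CR^\delta .
$$

With $r=\min(r_0,R)$, (2.1) gives $\gamma r^4\le CR^\delta$. Since $\gamma R^{4-\delta}=(R/\ell)^{4-\delta}\to\infty$, we have $r=r_0$ for large $\gamma$. Thus $M^2\le C\gamma^{-1}R^\delta=C\gamma^{-2s_*}$.

*The case $d=3$.* Let

$$
A=\{x\in\overline B_{r_0}(x_0):y_\gamma^+(x)\ge M/4\},\qquad F=m_\gamma(A).
$$

By (2.1) and (2.2),

$$
c\gamma M^{5/2}\le F\le Cr_0. \tag{2.4}
$$

Let $x_1$ minimize $e$ on $A$, and put $E=e(x_1)\ge M/4$. Define

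$$
\rho=\frac{NE}F,\qquad\omega(x)=\frac1{\rho+|x-x_1|}.
$$

By (2.4) we have $\rho\ge cNr_0$. We fix the constant $N\ge24\pi\alpha$ so large that $\rho\ge r_0$.

The weight $\omega$ then satisfies the hypothesis of Lemma 2.3. Moreover $\omega(x)\le|x-x_0|^{-1}$, so $\int\omega\,dm_\gamma\le C$ by (2.2). Since $\delta>1$, (1.5) gives $\int\omega\,dm_*\le C$. Testing (1.4) with $\chi^2\omega e\in Y$ we obtain

$$
a(e,\chi^2\omega e)+\int e\,\omega\,dm_\gamma\le\int y_\gamma^+\omega\,dm_*\le C\ell^2. \tag{2.5}
$$

The functions $\Delta e\,\Delta(\chi^2\omega e)$ and $\Delta(\chi e)\Delta(\omega\chi e)$ agree on a fixed neighborhood of $\Omega_0$. Outside it, $\omega$ and its first two derivatives are bounded independently of $\rho$ and $x_1$. So Lemma 2.5, applied to $\chi e$ with pole $x_1$, yields

$$
a(e,\chi^2\omega e)\ge-4\pi\alpha\frac{E^2}{\rho^2}-C\|e\|_a^2\ge-\frac{4\pi\alpha}{N^2}F^2-C\ell^2 .
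$$

On $A$ we have $e\,\omega\ge E/(3\rho)$, and $e\ge0$ on $\operatorname{supp}m_\gamma$. The second term in (2.5) is therefore at least $F^2/(3N)$. It follows that $F^2/(6N)\le C\ell^2$. Now (2.4) gives $M\le C(\ell/\gamma)^{2/5}=C\gamma^{-s_*}$. ∎

## 3. Comparison with examples

The idea behind the examples is mechanical. Equation (1.4) describes a plate resting on a soft obstacle. Suppose that the gap opens with different curvatures on the two sides of the contact set. Then the reaction force is displaced sideways by a distance of order $\ell$, and the resulting moment bends the whole plate by an amount of order $\ell$. Somewhere the plate moves towards the obstacle. If it touches there, a single point has to carry a force much larger than (1.5) suggests. In two dimensions the effect is strongest close to the contact set, which acts as the fulcrum of a lever.

### 3.1. Prescribing the multiplier and the gap

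Let $m\ge0$ be a measure with compact support $\Sigma\subset\Omega$ which satisfies (1.5). A *gap for $m$* is a function $0\le w\in W^{2,\infty}(\Omega)$ with $w=0$ on $\Sigma$ and $w>0$ on $\partial\Omega$.

Every such pair $(m,w)$ comes from a problem (1.1). Indeed, let $\phi\in Y$ solve $a(\phi,v)=\int v\,dm$ for all $v\in Y$. The second derivatives of the fundamental solution of $\Delta^2$ are $O(1+|\log|x||)$ for $d=2$ and $O(|x|^{-1})$ for $d=3$. By (1.5), the biharmonic potential of $m/\alpha$ belongs to $W^{2,\infty}(\Omega)$. It differs from $\phi$ by a function in $H^4(\Omega)$, so $\phi\in W^{2,\infty}(\Omega)$. For $0\le\zeta\in C_c^\infty(\Omega)$ put

$$
y_*=\zeta-\phi,\qquad y_d=\alpha\Delta^2\zeta+\zeta,\qquad\psi=y_*+w. \tag{3.1}
$$

If $\zeta$ is large on a sufficiently large compact set, then $\psi>0$ on $\overline\Omega$. Moreover (1.3) holds with $m_*=m$. By (1.4), the errors and the violation depend on the data only through $m$ and $w$.

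Fix a radial $\xi\in C^\infty(\mathbb R^d)$ with $\xi(0)=0$ and $\min(|x|^2,1)\le\xi(x)\le1$. *Inserting a touching point* at $q$ with radius $\varrho$ means multiplying $w$ by $\xi((\cdot-q)/\varrho)$, where $\overline B_\varrho(q)\subset\Omega\setminus\Sigma$. The result is again a gap for $m$.

**Lemma 3.1.** *Let $\tilde w\le w$ be gaps for $m$ which agree outside a closed set $B$. Let $\tilde e,\tilde m_\gamma$ and $e,m_\gamma$ be the corresponding solutions of (1.4). Then $g=e-\tilde e$ satisfies*

$$
\|g\|_a^2\le\int_Bg^+\,d\tilde m_\gamma\le\int_Be^+\,d\tilde m_\gamma .
$$

*Proof.* By (1.4),

$$
\|g\|_a^2=\gamma\int g\,[(\tilde e-\tilde w)^+-(\tilde e-w)^+]+\gamma\int g\,[(\tilde e-w)^+-(e-w)^+].
$$

The second integrand is nonpositive. The first bracket vanishes outside $B$ and lies between $0$ and $(\tilde e-\tilde w)^+$. Finally, $g\le e$ on $\operatorname{supp}\tilde m_\gamma$. ∎

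### 3.2. An asymmetric gap

In Sections 3.2 to 3.4, $\Omega$ and $\alpha$ are arbitrary and $d-2<\delta\le d-1$. We assume $0\in\Omega$ and write $x=(x',t)$ with $t=x_d$. Choose $m$ with compact support $\Sigma\subset\Omega\cap\{t=0\}$ such that

$$
cr^\delta\le m(B_r(x))\le Cr^\delta\qquad(x\in\Sigma,\ 0<r\le1). \tag{3.2}
$$

For $\delta=d-1$ we take length measure on a segment or area measure on a flat disc. Otherwise we take the natural measure on a self-similar Cantor set. The $r$-neighborhood of $\Sigma$ is denoted by $\Sigma_r$.

Let $\vartheta(x')$ be the square of the regularized distance to $\Sigma$ in $\mathbb R^{d-1}$ [10, Chapter VI]. It is comparable to the squared distance and has bounded second derivatives. Put

$$
w_0(x)=\vartheta(x')+2t^2+t|t|\asymp\operatorname{dist}(x,\Sigma)^2 .
$$

We shall use the standard trace inequality

$$
\int_B|f-f_B|\,dm\le Cr^{\delta+1-d/2}\|\nabla f\|_{L^2(B)},\qquad B=B_r(x)\subset\Omega, \tag{3.3}
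$$

where $f_B$ is the mean of $f$ over $B$. For smooth $f$ it follows from $|f-f_B|\le C|\cdot|^{1-d}*(|\nabla f|1_B)$ and

$$
\big\||\cdot|^{1-d}*(m|_B)\big\|_{L^2(B)}^2\le Cr^{2\delta+2-d}.
$$

The last bound follows from the Cauchy-Schwarz inequality, on writing $|\cdot|^{2-2d}=|\cdot|^{-\beta}|\cdot|^{2-2d+\beta}$ with $d-2<\beta<\delta$. In particular there is a bounded trace operator $H^1(\Omega)\to L^1(m)$, and $m\in H^{-1}(\Omega)$.

By (2.3), the functions $e_\gamma/\ell$ are bounded in $Y$. A *limit profile* is a weak limit of them along a sequence $\gamma\to\infty$. The convergence is then also uniform.

**Proposition 3.2.** *Let $w$ be a gap for $m$ with $w=w_0$ near $\Sigma$. Every limit profile $z$ vanishes on $\Sigma$, and the trace of $\nabla z$ in $L^1(m)$ is not zero.*

*Proof.* The first assertion follows from $\int|e|\,dm\le C\ell^2$. For the second, let $\eta\in C_c^\infty(\Omega)$, $0\le\eta\le1$, equal one near $\Sigma$ and be supported in an open set where $w=w_0$.

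*Step 1: $\int\eta|t|\,dm_\gamma\ge c\ell$.* By (1.4), $\int\eta\,dm_\gamma\to m(\Sigma)$. Since $\int w\,dm_\gamma\le C\ell^2$, the complement of $\Sigma_{N\ell}$ contributes at most $C/N^2$ to this integral.

By (3.2), the set $\Sigma_{N\ell}\cap\{|t|\le\varepsilon\ell\}$ has volume at most $C\varepsilon\ell(N\ell)^{d-1-\delta}$. By (2.3), $\|m_\gamma\|_{L^2}^2\le C\gamma\ell^2=C\ell^{\delta-d}$. So this set contributes at most $C(\varepsilon N^{d-1-\delta})^{1/2}$. If we choose $N$ large and then $\varepsilon$ small, the set $\{|t|>\varepsilon\ell\}$ contributes at least $m(\Sigma)/2$.

*Step 2: $z\ne0$.* By (2.3),

$$
\int\eta\,\partial_t(e-w)\,dm_\gamma=-\frac\gamma2\int(y_\gamma^+)^2\,\partial_t\eta\,dx=O(\ell^2).
$$

Since $m\in H^{-1}$, interior regularity gives $e\in H^3_{\rm loc}$, and we may test (1.4) with $\eta\,\partial_te$. The only term with third derivatives is $\int\eta\,\Delta e\,\partial_t\Delta e=-\frac12\int\partial_t\eta\,(\Delta e)^2$. Hence

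$$
\int\partial_te\,dm-\int\eta\,\partial_te\,dm_\gamma=O(\|e\|_a^2)=O(\ell^2).
$$

Testing with $\eta t$ gives $\int\eta t\,dm_\gamma=-a(e,\eta t)$. Since $\partial_tw_0=4t+2|t|$, the three identities combine to

$$
2\int\eta|t|\,dm_\gamma=\int\partial_te\,dm+4a(e,\eta t)+O(\ell^2).
$$

Divide by $\ell$ and use Step 1. In the limit, $\int\partial_tz\,dm+4a(z,\eta t)>0$.

*Step 3.* Suppose that $\nabla z$ has zero trace. We approximate $z$ by functions vanishing near $\Sigma$, which is an elementary case of spectral synthesis [1]. By (3.2), (3.3) and Poincaré's inequality, a function $f$ with zero trace satisfies $\|f\|_{L^2(B)}\le Cr\|\nabla f\|_{L^2(B)}$ on small balls of radius $r$ centered on $\Sigma$. Apply this to $z$ and $\nabla z$, and sum over a covering of bounded overlap. We get

$$
r^{-2}\|z\|_{L^2(\Sigma_r)}+r^{-1}\|\nabla z\|_{L^2(\Sigma_r)}\le C\|\nabla^2z\|_{L^2(\Sigma_{2r})}\to0\qquad(r\to0).
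$$

Let $0\le\eta_r\le1$ be smooth, zero near $\Sigma$ and one outside $\Sigma_r$, with $|\nabla^j\eta_r|\le Cr^{-j}$ for $j=1,2$. Then $\eta_rz\to z$ in $Y$.

For fixed $r$ we have $\int\eta_r\,dm_\gamma=-a(e,\chi\eta_r)\le C_r\ell$. Since $e\ge0$ on $\operatorname{supp}m_\gamma$,

$$
a(e/\ell,\eta_rz)=-\frac1\ell\int\eta_rz\,dm_\gamma\le C_r\|z-e/\ell\|_\infty\to0 .
$$

Thus $a(z,\eta_rz)\le0$. Letting $r\to0$ gives $z=0$, contrary to Step 2. ∎

Consequently, for each limit profile $z$ there are a Borel set $S\subset\Sigma$ and a unit vector $\nu$ with $\nu_d\ne0$ such that $b:=\int_S\partial_\nu z\,dm>0$. If $v_k\rightharpoonup z$ in $Y$ and $R_k\downarrow0$, then

$$
\int_S\frac{v_k(x+R_k\nu)-v_k(x)}{R_k}\,dm(x)\to b. \tag{3.4}
$$

Indeed, the difference quotients are bounded in $H^1$ near $\Sigma$ and converge to $\partial_\nu z$ as distributions, hence weakly in $H^1$. Taking $v_k=z$, we see that every limit profile is positive at some point of $\Omega\setminus\Sigma$.

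Since no limit profile vanishes, Theorem 2.4 is sharp, even for the state in $L^1$.

**Corollary 3.3.** *For $d\in\{2,3\}$ and $d-2<\delta\le d-1$, the data (3.1) with gap $w_0$ satisfy*

$$
\|u_*-u_\gamma\|_{L^2}\asymp\|y_*-y_\gamma\|_{L^1}\asymp\gamma^{-1/(2+d-\delta)}.
$$

### 3.3. Touching points in 3d

The next result converts a state error into a constraint violation. It holds for any pair $(m,w)$ as in Section 3.1.

**Proposition 3.4.** *Let $d=3$ and let $Q$ be a finite set. Put $B^j=\bigcup_{q\in Q}\overline B_{j\varrho}(q)$, and assume that the balls forming $B^3$ are disjoint and lie in $\Omega\cap\{w>0\}$. Let $\sigma=\gamma^{-\kappa}$ with $1/4<\kappa<2/3$, and suppose that*

$$
\max_Qe_\gamma\ge c\sigma,\qquad\max_{B^3}|e_\gamma|\le C\sigma .
$$

*Let $\tilde w$ arise from $w$ by inserting touching points with radius $\varrho$ at all $q\in Q$. Then*

$$
\tilde M:=\max_{B^1}(\tilde e_\gamma-\tilde w)^+\asymp(\sigma/\gamma)^{2/5}.
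$$

*Proof.* Put $g=e-\tilde e$ and $F=\tilde m_\gamma(B^1)$. For large $\gamma$, $m_\gamma$ vanishes on $B^3$. Testing the equation for $g$ with a fixed cutoff function gives $F\le\tilde m_\gamma(B^2)\le C\|g\|_a$. Lemma 3.1 gives $\|g\|_a^2\le C\sigma F$. Hence

$$
\|g\|_a+\tilde m_\gamma(B^2)\le C\sigma,\qquad|\tilde e|\le C\sigma\ \text{ on }B^3 .
$$

Now (2.1) yields $\gamma\tilde M^{5/2}\le C\sigma$, which is the upper bound. Since $\kappa<2/3$, it implies $\tilde M=o(\sigma)$.

At the points of $Q$ we have $\tilde e\le\tilde M$, so $\|g\|_a\ge c\|g\|_\infty\ge c\sigma$. Lemma 3.1 also gives $\|g\|_a^2\le CF\|g\|_a$. Thus $F\ge c\sigma$.

In the interior of $B^2$, $\alpha\Delta^2\tilde e=-\tilde m_\gamma-\tilde e$ is a measure of total variation at most $C\sigma$. The fundamental solution $-|x|/(8\pi)$ of $\Delta^2$ is Lipschitz continuous. Subtracting the potential and using interior estimates for biharmonic functions, we obtain $|\nabla\tilde e|\le C\sigma$ on $B^1$.

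A point of $\overline B_\varrho(q)$ at distance $r$ from $q$ at which $\tilde e>\tilde w$ therefore satisfies $cr^2\le\tilde M+C\sigma r$. So $r^2\le C(\tilde M+\sigma^2)$, and

$$
c\sigma\le F\le C\gamma\tilde M(\tilde M+\sigma^2)^{3/2}\le C\gamma\tilde M^{5/2}+C\gamma\sigma^5 .
$$

Since $\kappa>1/4$, the last term is $o(\sigma)$. The lower bound follows. ∎

**Theorem 3.5.** *Let $d=3$ and $1<\delta\le2$. There are $y_d\in C_c^\infty(\Omega)$ and a positive $\psi\in W^{2,\infty}(\Omega)$ such that (1.5) holds and $\|y_\gamma^+\|_\infty\asymp\gamma^{-s_*}$. For $\delta=2$, the multiplier is area measure on a disc and $s_*=8/15$.*

*Proof.* Start with the gap $w_0$, and let $(q_j)$ be dense in $\Omega\setminus\Sigma$. There is $n$ such that $\max_{j\le n}e_\gamma(q_j)\ge\ell/n$ for all $\gamma\ge n$. Otherwise some limit profile would be nonpositive, which we excluded after (3.4).

Apply Proposition 3.4 with $Q=\{q_1,\dots,q_n\}$, small $\varrho$, and $\sigma=\ell$. Here $\kappa=1/(5-\delta)\in(1/4,1/3]$. The data (3.1) with gap $\tilde w$ have a violation of at least $c(\ell/\gamma)^{2/5}=c\gamma^{-s_*}$. Theorem 2.6 gives the upper bound. ∎

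### 3.4. Touching points in 2d

In two dimensions we let the touching points approach $\Sigma$. We use the inequality

$$
|v(x)-v(\bar x)|\le Cr|\log r|^{1/2}\|v\|_a\qquad(v\in Y,\ |x-\bar x|\le r\le\tfrac12). \tag{3.5}
$$

It follows by extension and Fourier transformation from $\int_{\mathbb R^2}\min(r|k|,1)^2(1+|k|^2)^{-2}dk\le Cr^2|\log r|$.

**Theorem 3.6.** *Let $d=2$ and $0<\delta\le1$. There are $y_d\in C_c^\infty(\Omega)$, a positive $\psi\in W^{2,\infty}(\Omega)$, and a sequence $\gamma_k\to\infty$ such that (1.5) holds and*

$$
\|y_{\gamma_k}^+\|_\infty\ge\frac{\gamma_k^{-s_*}}{\log\gamma_k}.
$$

*For $\delta=1$, the multiplier is length measure on a segment and $s_*=7/12$.*

*Proof.* Choose $\zeta$ in (3.1) so that $y_*+w_0>0$ on $\overline\Omega$ and $y_*\ge1$ on a neighborhood of $\Sigma$. Within this neighborhood we insert touching points into $w_0$, one at a time and in disjoint balls. A point $q$ receives the radius $\varrho=\frac12\operatorname{dist}(q,\Sigma)$.

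On $\overline B_\varrho(q)$ we have $w_0\asymp\varrho^2$ and $|\nabla w_0|\le C\varrho$. So the new gap is at least $c|x-q|^2$ on this ball, and all gaps obtained in this way are uniformly bounded in $W^{2,\infty}$. In particular (2.3) holds for all of them with the same constant.

*Step 1: choice of the next point.* Let $w$ be the gap after finitely many insertions. By Proposition 3.2 we can choose a limit profile and $S,\nu,b$ as in (3.4). In Steps 1 and 2, $\gamma$ runs through the corresponding sequence, and constants may depend on $w$. Put $R=(N\ell)^{1/(1+\delta)}$, with a constant $N$ to be fixed below. We have

$$
\gamma^{-s_*}=\ell^{\,2-\frac{\delta^2}{2(1+\delta)}},\qquad R\ell\asymp\ell^{\,2-\frac\delta{1+\delta}},\qquad\frac\ell R\asymp\gamma^{1-2s_*}.
$$

Thus $\ell^2/\gamma^{-s_*}$ and $\gamma^{-s_*}/(R\ell)$ tend to zero like powers of $\gamma$.

By (3.4) and $\int|e|\,dm\le C\ell^2$, for large $\gamma$ there is $x_\gamma\in\Sigma$ such that $q=x_\gamma+R\nu$ satisfies

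$$
e(q)\ge c_1R\ell,\qquad c_1=\frac{b}{2m(\Sigma)}.
$$

Since $\nu_2\ne0$, we have $q\notin\Sigma$. Insert a touching point at $q$, and call the new gap $\tilde w$ and the closed ball $B$. For large $\gamma$, $B\subset\Sigma_{2R}$ is disjoint from the earlier balls.

*Step 2: the new violation.* We claim that $\tilde M=\|(\tilde e-\tilde w)^+\|_\infty$ satisfies

$$
\tilde M\ge c\gamma^{-s_*}(\log\gamma)^{-1/2}. \tag{3.6}
$$

We may assume $\tilde M\le\gamma^{-s_*}$. Since $\tilde e(q)\le\tilde M$, the difference $g=e-\tilde e$ satisfies $g(q)\ge\frac34c_1R\ell$. By (2.3) for both gaps and by (3.2), there is $\bar x\in\Sigma\cap B_R(x_\gamma)$ with

$$
|g(\bar x)|\le C\ell^2R^{-\delta}=CR\ell/N .
$$

Here $C$ does not depend on $N$. We fix $N$ so that the right side is at most $\frac14c_1R\ell$.

By (3.5), $|g-g(\bar x)|\le T:=C_2R(\log\gamma)^{1/2}\|g\|_a$ on $B$. Evaluation at $q$ shows $T\ge\frac12c_1R\ell$. Hence $|g|\le2T$ on $B$, and Lemma 3.1 yields

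$$
\tilde m_\gamma(B)\ge\frac{\|g\|_a^2}{2T}=\frac T{2C_2^2R^2\log\gamma}\ge\frac{c\,\ell}{R\log\gamma}\ge\frac{c\,\gamma^{1-2s_*}}{\log\gamma}.
$$

On the other hand, consider a point of $B$ at distance $r\ge\ell$ from $q$ at which $\tilde e>\tilde w$. By (2.3) and (3.5), $cr^2\le\tilde M+C\ell r(\log\gamma)^{1/2}$. So the set of violation in $B$ has area at most $C(\tilde M+\ell^2\log\gamma)$. We conclude that

$$
\tilde M(\tilde M+\ell^2\log\gamma)\ge c\gamma^{-2s_*}/\log\gamma ,
$$

which proves (3.6).

*Step 3: iteration.* At the $k$th insertion choose $\gamma_k\ge k$ so large that (3.6) gives $\tilde M\ge2\gamma_k^{-s_*}/\log\gamma_k$. For fixed $\gamma$, the identity in the proof of Lemma 3.1 shows that $\|e-\tilde e\|_a\le C\gamma\|w-\tilde w\|_\infty$. An insertion changes the gap by at most $CR^2$. By increasing $\gamma_k$ we can therefore ensure that, for each $j<k$, the $k$th insertion changes the violation at $\gamma_j$ by at most $2^{-k}\gamma_j^{-s_*}/\log\gamma_j$.

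The gaps converge uniformly and are bounded in $W^{2,\infty}$. Their limit is a gap for $m$, and the corresponding data (3.1) have the asserted properties. ∎

### 3.5. An example with smooth data

The preceding examples use a jump in the second derivatives of $\psi$. We now show that the order $2/3$ can also fail in the setting of [8], where $\psi$ is smooth.

**Theorem 3.7.** *Let $\Omega=B_8(0)\subset\mathbb R^3$, $\alpha=1/4$, $\psi\equiv1$ and $\Gamma=\{|x|=2\pi\}$. There are two desired states in $C_c^\infty(\Omega)$ for which the multiplier is $3/(2\pi)$ times area measure on $\Gamma$, and for which the following holds.*

*(i) For the first, the active set is $\Gamma$ and $\|y_\gamma^+\|_\infty\asymp\gamma^{-3/4}$.*

*(ii) For the second, the active set is $\Gamma\cup\{0\}$ and $\|y_\gamma^+\|_\infty\asymp\gamma^{-3/5}$.*

*Proof. Step 1: the data.* Let $m$ be the stated measure. In this proof $r=|x|$, $t=r-2\pi$, $h=\gamma^{-1/4}$, and $\mathcal D$ is the Dirac measure at the origin of the real line. The function

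$$
\Phi(t)=\tfrac32(\cosh t\sin t-\sinh t\cos t)=t^3+O(t^7)
$$

is positive on $(0,1]$, and $(\partial_t^4+4)\Phi(|t|)=12\mathcal D$. Choose a radial $w$ which is smooth and positive off $\Gamma$, equals one near $\partial\Omega$, and satisfies $W:=rw=\Phi(|t|)$ for $|t|\le1$.

For radial functions, $\Delta v=(rv)''/r$. Hence $\frac14\Delta^2w+w=m$ near $\Gamma$. It follows that

$$
y_*=1-w,\qquad y_d=\tfrac14\Delta^2y_*+y_*+m\in C_c^\infty(\Omega)
$$

satisfy (1.3) with $m_*=m$. This is the first problem. The second is obtained in the same way from $\tilde w=\xi w$.

The errors are radial by uniqueness. For the first problem, $U=re_\gamma$ is the weak solution in $H^2\cap H_0^1(0,8)$ of

$$
U''''+4U+4\gamma(U-W)^+=12\mathcal D(t). \tag{3.7}
$$

*Step 2: the layer.* Put $f_1=\cosh\tau\cos\tau$ and $f_2=\sinh\tau\sin\tau$, so that $f_1''=-2f_2$ and $f_2''=2f_1$. Let $n=f_1^2+f_2^2=\sinh^2\tau+\cos^2\tau$. The function $2n-\tau n'$ is positive at $0$ and negative at $\pi/2$. Let $\tau_0\in(0,\pi/2)$ be a zero, and define

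$$
v(\tau)=\frac6{n'(\tau_0)}\big[f_2(\tau_0)f_1(\tau)-f_1(\tau_0)f_2(\tau)\big],\qquad|\tau|\le\tau_0 .
$$

Then $v$ is even and strictly concave, with $v(\tau_0)=0$, $v''(\tau_0)=-6\tau_0$ and $v'''(\tau_0)=-6$. Extend $v$ to an even $C^3$-function by $v''=-6|\tau|$ for $|\tau|>\tau_0$. By concavity, $v>0$ exactly on $(-\tau_0,\tau_0)$. So $v''''+4v^+=0$ on $\mathbb R$.

The function $P=v+|\tau|^3$ satisfies $P''''+4v^+=12\mathcal D$. For $|\tau|\ge\tau_0$ it has the form $b_0-b_1|\tau|$, where

$$
b_1=-\tfrac12\int P''=-\tfrac14\int\tau^2P''''=\int\tau^2v^+>0 .
$$

*Step 3: comparison.* Let $\eta(t)$ be a cutoff function supported in $(-1,1)$ and equal to one near $0$. Put $U_0=\eta(t)h^3P(t/h)$. For $|t|\ge Ch$ we have $U_0\le0$, and for $|t|\le Ch$ we have $W=|t|^3+O(h^7)$. Hence $(U_0-W)^+=h^3v^+(t/h)+O(h^7)$. It follows that $U_0$ satisfies (3.7) up to a residual of size $O(h^2)$ in $L^\infty$. Testing the difference of the two equations with $V=U-U_0$ gives

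$$
\|V\|_{H^2}^2+\gamma\|(U-W)^+-(U_0-W)^+\|_{L^2}^2\le Ch^4 .
$$

On $I=\{|t|\le\tau_0h/2\}$ we have $U_0-W\ge ch^3$. Therefore $\int_I\min(|V|,ch^3)^2\le Ch^8$. Each of the two outer thirds of $I$ thus contains a point where $|V|\le Ch^{7/2}$. Between these lies a point where $|V'|\le Ch^{5/2}$.

At the first two points, $U-W\ge ch^3$. Since $|V'|\le Ch^2$ everywhere, we also have $U-W\le C(h^3+h^2|t|)-c|t|^3\le Ch^3$ for $|t|\le1$. Outside any fixed neighborhood of $\Gamma$ the penalty is inactive for large $\gamma$, because $e_\gamma\to0$ uniformly. This proves (i).

*Step 4: the error at the center.* Along subsequences, $V/h^2$ converges in $C^1$. By Step 3 the limit vanishes at $t=0$ together with its derivative. Moreover $U_0/h^2\to-b_1\eta|t|$ uniformly. So $U/h^2$ converges uniformly to a function $Z(r)$ with $Z(2\pi)=0$ and left derivative $b_1$ at $2\pi$.

On any ball $B_{r_1}(0)$ with $r_1<2\pi$, the radial function $e_\gamma$ solves $\Delta^2e_\gamma+4e_\gamma=0$ for large $\gamma$. There $U$ is a linear combination of $\cosh r\sin r$ and $\sinh r\cos r$. The coefficients converge, so $Z$ is such a combination on $[0,2\pi]$. The two conditions at $2\pi$ determine it. Hence, for the whole family,

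$$
\gamma^{1/2}e_\gamma\to\frac{b_1}{\cosh2\pi}\,\frac{\cosh r\sin r}r\qquad\text{uniformly on }\overline B_3(0).
$$

The limit is positive at the origin.

*Step 5: the second problem.* Apply Proposition 3.4 with $Q=\{0\}$, $\varrho=1$ and $\sigma=\gamma^{-1/2}$. The maximal violation of the second problem on $\overline B_1(0)$ is comparable to $\gamma^{-3/5}$.

Suppose that the violation equals $\lambda>0$ on a sphere of radius at least one. This sphere contains the centers of at least $c/\lambda$ disjoint balls of radius $c_0\sqrt\lambda$. By (2.1) and the mass bound, $\gamma\lambda^{3/2}\le C$. So the violation outside $B_1(0)$ is $O(\gamma^{-2/3})$, which proves (ii). ∎

## 4. Conclusion

For positive state bounds in $W^{2,\infty}$, the growth of the limiting multiplier is enough to give the control error predicted in [8]. To this extent the conjecture made there is confirmed. For the maximal constraint violation it gives the smaller order $s_*$, which cannot be improved for $d-2<\delta\le d-1$. By Remark 2.2, the regularized multipliers in Theorems 3.5, 3.6 and 3.7(ii) do not satisfy [8, Assumption 2.12] with the exponent of their limit. That assumption is therefore strictly stronger than its counterpart for $m_*$, and for $d=3$ this is so even with smooth data.

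Two questions remain open. We do not know whether the upper bounds are sharp for $\delta>d-1$. Nor have we determined the worst order for smooth $\psi$ and $\delta=d-1$. For $d=3$ it lies between $8/15$ and $3/5$, and for $d=2$ it may still be $2/3$.
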